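\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{\textit{#1:}}}

\begin{document}
\title{A Short Proof of the Capacity Bounds for\\
Pliable Private Information Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multi-message pliable private information retrieval (M-PPIR), a dataset
split into $\Gamma$ classes is replicated on $n$ noncolluding databases, and
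a user wants any $\lambda$ messages from each of $\eta$ classes without
disclosing these classes. Obead and Kliewer gave the capacity when
$\eta\geq\Gamma/2$ or $\eta$ divides $\Gamma$, and upper and lower bounds
otherwise. We give a short, self-contained proof of all these statements.
The messages are independent and uniform, decoding is exact, and the choice
of retrieved messages may depend on the queries but not on the message
contents. The converse comes from one entropy inequality, in which we
condition on whole classes. The lower bound for $\eta\leq\Gamma/2$,
previously imported from the multi-message scheme of Banawan and Ulukus,
comes from a three-step construction whose feasibility is a double count.
We do not close the gap between the bounds in the remaining cases.
\end{abstract}

\section{Introduction}

A reader who asks a library for news on some topic may care little about
which article arrives, and a great deal about keeping the topic secret.
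Private information retrieval (PIR) \cite{CGKS} protects the request for a
specified message. Its capacity for replicated databases was found by Sun
and Jafar \cite{SJ}, and Banawan and Ulukus \cite{BU} treated requests for
several messages (M-PIR). Obead and Kliewer \cite{OK} introduced
\emph{pliable} PIR (PPIR) and its multi-message form (M-PPIR), where any
members of the desired classes will do. Single-server versions with side
information were studied in \cite{OLR,RRR}.

The main theorem of \cite{OK} says that M-PPIR with $\Gamma$ classes obeys
the bounds of \cite{BU} for M-PIR with $\Gamma$ messages. Its converse is
assembled from three mutual information lemmas. It takes the retrieved
messages to be the first ones in their classes, and it uses a further
condition on the answers to dispose of the other messages. The next example
suggests a more convenient point of view.

\begin{example}
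Let two classes hold two messages each, and suppose that the user knows this.
She may pick a random member of her class and fetch it by ordinary PIR. The
retrieved message then varies from run to run, and no database knows which
one it is. The class containing it, however, is a fixed set of messages.
An entropy conditioned on that set can be compared across demands directly
by the privacy constraint.
\end{example}

The achievability half of \cite{OK} is a reduction to \cite{SJ,BU}. Its
hardest ingredient is the scheme of \cite{BU} for $\eta\leq\Gamma/2$, which
is built in rounds, with side information passed from earlier rounds to
later ones. Simpler schemes are known for special parameters: Tian, Sun, and
Chen \cite{TSC} cover $\eta=1$, and Wang, Heidarzadeh, and Sprintson cover
$n=\eta+1$ \cite{WHS22} and $n\equiv1\pmod\eta$ \cite{WHS25}. For general
$n$, schemes made of sums of symbols have been designed by optimization
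\cite{HWS,IH}. In the integer program of Issa and Heidarzadeh \cite{IH}, the
supply of already decoded symbols enters as a family of constraints. The
recurrence behind the scheme of \cite{BU} is analyzed in \cite{H}.

\subsection{Main Contributions}

We prove both theorems of \cite{OK} for all their parameters, without
invoking any earlier PIR theorem.
\begin{itemize}
\item All the converse bounds follow from one inequality
(Lemma~\ref{lem:step}). This is the recursion of \cite{SJ,BU}, also used in
\cite{IH}, applied to whole classes. It needs neither fixed retrieved indices
nor a condition on the answers.
\item For $\eta\leq\Gamma/2$ we dispense with rounds. A double count
(Lemma~\ref{lem:count}) shows that the sums containing a single desired
symbol already supply all the desired side information. The queries can
therefore be written down in three steps, for every $n\geq2$ and over every
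field.
\end{itemize}
The other ingredients are borrowed. Selecting candidate messages from each
class is the idea of \cite{OK}. Secret permutations and the exchange of side
information between databases are from \cite{SJ}. The recurrence
\eqref{eq:rec}, and the use of one new desired symbol per sum, are from
\cite{BU}. Our schemes for $\eta=1$ and for $\eta\geq\Gamma/2$ are small
modifications of those in \cite{TSC} and \cite{BU}, respectively.

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:ppir} treats a
single desired message, Section~\ref{sec:mppir} treats the general case, and
Section~\ref{sec:conclusion} concludes. The two lemmas are proved in the
appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $[a]=\{1,\dots,a\}$ and $[a:b]=\{a,\dots,b\}$. Entropy $\Ent$ and
mutual information $\MI$ are measured in $p$-ary units, where $\mathbb F_p$
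is the message field.

\subsection{System Model}
Each of $n$ noncolluding databases holds the same dataset
$\bm W=(\bm W^{(1)},\dots,\bm W^{(f)})$. The messages are independent and
uniform on $\mathbb F_p^{\sL}$. They are partitioned into $\Gamma\geq2$
classes of sizes $M_1,\dots,M_\Gamma\geq\lambda$. About these sizes the user
need only know their least common multiple $\delta$.

\subsection{Problem Statement}
Fix $\lambda\geq1$ and $\eta\in[\Gamma]$. The user's demand is a set
$\Omega\subseteq[\Gamma]$ of $\eta$ classes. She generates queries
$Q^\Omega_1,\dots,Q^\Omega_n$, jointly independent of $\bm W$. Database $j$
replies with $A^\Omega_j$, a function of $Q^\Omega_j$ and $\bm W$. An
\emph{M-PPIR protocol} must meet two requirements.

\head{Privacy} For each $j$, the distribution of
$(Q^\Omega_j,A^\Omega_j,\bm W)$ is the same for all $\Omega$.

\head{Correctness} For every $\Omega$ and every realization of the queries,
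there are $\lambda$ distinct indices in each class of $\Omega$ such that the
messages with these indices are a function of the answers.

\smallskip
The case $\lambda=\eta=1$ is called PPIR.

\begin{remark}
We do not impose \cite[eq.~(6)]{OK}, which serves there to express that the
answers are formed from only $\lambda$ messages per class. Our converse holds
without this restriction, and our schemes do use only $\lambda$ messages per
class. The converse also holds if the user knows all the class sizes.
\end{remark}

\subsection{Performance Metric}
\begin{definition}
A protocol has download cost $\sD=\sum_{j=1}^n\Ent(A^\Omega_j)$ and rate
$\sR=\eta\lambda\sL/\sD$. The capacity $\sC_{\textnormal{M-PPIR}}$, or
$\sC_{\textnormal{PPIR}}$ when $\lambda=\eta=1$, is the supremum of $\sR$
over all protocols and all $\sL$.
\end{definition}

\subsection{Candidate Messages}\label{sec:cand}
All our schemes begin in the same way. The user sends one uniform
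$s\in[\delta]$ to every database, independently of the rest of the queries.
From class $\gamma$, each database takes the messages in positions
$s,\dots,s+\lambda-1$ modulo $M_\gamma$ and stacks them into a
\emph{candidate} $\bm X^{(\gamma)}$. A candidate has $\sL$ symbols, each in
$\mathbb F_p^\lambda$, and arithmetic on them is componentwise.

It now suffices to recover the $\eta$ desired candidates by queries whose
distribution at each database does not depend on $\Omega$. Downloading $N$
such symbols in total gives $\sD\leq\lambda N$, hence $\sR\geq\eta\sL/N$.
Every message of a desired class $\gamma$ is retrieved with the same
probability $\lambda/M_\gamma$.

\section{Pliable Private Information Retrieval}\label{sec:ppir}

We begin with the single-message case, which is \cite[Thm.~1]{OK}.

\begin{theorem}\label{thm:ppir}
For $n\geq2$ noncolluding replicated databases and $\Gamma\geq2$ classes,
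\[
\sC_{\textnormal{PPIR}}
=\Bigl(1+\frac1n+\dots+\frac1{n^{\Gamma-1}}\Bigr)^{-1}
=\frac{1-1/n}{1-1/n^{\Gamma}} .
\]
\end{theorem}

We state the converse lemma for arbitrary $\lambda$ and $\eta$. For
$k\in[0:\Gamma]$, let $\bm Z_k$ consist of \emph{all} the messages in classes
$k+1,\dots,\Gamma$, so that $\bm Z_\Gamma$ is empty. Given a protocol, put
\[
h(k)=\sum_{j=1}^n\Ent\bigl(A^\Omega_j\bigm|Q^\Omega_j,\bm Z_k\bigr).
\]
By privacy, $h(k)$ does not depend on $\Omega$. Also $h(0)\geq0$ and
$h(\Gamma)\leq\sD$.

\begin{lemma}\label{lem:step}
If $0\leq\ell<k\leq\Gamma$ and $k-\ell\leq\eta$, then
$h(k)\geq(k-\ell)\lambda\sL+h(\ell)/n$.
\end{lemma}
See Appendix~\ref{app:step} for the proof.

\begin{remark}
When $n=1$, the lemma with $\ell=k-1$ gives $\sD\geq\Gamma\lambda\sL$.
Downloading all the candidates meets this bound, so the capacity is
$\eta/\Gamma$. From now on $n\geq2$.
\end{remark}

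\subsection{Converse Proof of Theorem~\ref{thm:ppir}}
Lemma~\ref{lem:step} gives $h(k)\geq\sL+h(k-1)/n$ for $k\in[\Gamma]$. Hence
$\sD\geq h(\Gamma)\geq\sL(1+1/n+\dots+1/n^{\Gamma-1})$. \hfill$\square$

\subsection{Achievability of Theorem~\ref{thm:ppir}}
We run the scheme of \cite{TSC} once for each shift of its random key, which
makes the answer length constant. Let $\sL=(n-1)n^\Gamma$. Label the symbols
of candidate $i$ as $X^{(i)}_{\bm t,u}$ with $\bm t\in\mathbb Z_n^\Gamma$ and
$u\in\mathbb Z_n\setminus\{0\}$, and set $X^{(i)}_{\bm t,0}=0$.
\begin{enumerate}
\item To retrieve class $\gamma$, the user draws $\bm v$ uniformly from
$\mathbb Z_n^\Gamma$ and sends $\bm q_j=\bm v+j\bm e_\gamma$ to database $j$,
where $\bm e_\gamma$ is the $\gamma$-th unit vector.
\item For each $\bm t$, database $j$ returns
$\sum_{i=1}^\Gamma X^{(i)}_{\bm t,(\bm t+\bm q_j)_i}$. It omits the sum for
$\bm t=-\bm q_j$, which is zero.
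\end{enumerate}

\head{Privacy} Each $\bm q_j$ is uniform.

\head{Correctness} For fixed $\bm t$, the $n$ sums differ only in their
$\gamma$-th term, which runs through $X^{(\gamma)}_{\bm t,u}$ for all
$u\in\mathbb Z_n$. The user subtracts the sum with $u=0$ from the others.

\head{Rate} The download is $n(n^\Gamma-1)$ symbols, so
$\sR\geq(1-1/n)/(1-1/n^\Gamma)$. \hfill$\square$

\section{Multi-Message Pliable Private Information Retrieval}\label{sec:mppir}

The general result is \cite[Thm.~2]{OK}. Its proof below does not use
Theorem~\ref{thm:ppir}, which it contains as a special case.

\begin{theorem}\label{thm:mppir}
Let there be $n\geq2$ noncolluding replicated databases and $\Gamma\geq2$
classes, each with at least $\lambda\geq1$ messages. If
$\Gamma/2\leq\eta\leq\Gamma$, then
\begin{equation}\label{eq:large}
\sC_{\textnormal{M-PPIR}}=\Bigl[1+\frac{\Gamma-\eta}{n\eta}\Bigr]^{-1}.
\end{equation}
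If $1\leq\eta\leq\Gamma/2$, then
$\underline{\sR}\leq\sC_{\textnormal{M-PPIR}}\leq\overline{\sR}$, where, with
$\rho=\lfloor\Gamma/\eta\rfloor$,
\begin{align}
\overline{\sR}&=\Bigl[\frac{1-n^{-\rho}}{1-1/n}
 +\Bigl(\frac\Gamma\eta-\rho\Bigr)n^{-\rho}\Bigr]^{-1},\label{eq:upper}\\
\underline{\sR}&=
\frac{\sum_{i=1}^\eta\tau_i\kappa_i^{\Gamma-\eta}
 \bigl[(1+1/\kappa_i)^{\Gamma}-(1+1/\kappa_i)^{\Gamma-\eta}\bigr]}
{\sum_{i=1}^\eta\tau_i\kappa_i^{\Gamma-\eta}
 \bigl[(1+1/\kappa_i)^{\Gamma}-1\bigr]}.\label{eq:lower}
\end{align}
Here $\kappa_i=\zeta^{i-1}/(n^{1/\eta}-\zeta^{i-1})$ with
$\zeta=e^{2\pi\sqrt{-1}/\eta}$, and $\tau_1,\dots,\tau_\eta$ solve
\begin{equation}\label{eq:tau}
\sum_{i=1}^\eta\tau_i\kappa_i^{-\eta}=(n-1)^{\Gamma-\eta},\qquad
\sum_{i=1}^\eta\tau_i\kappa_i^{-k}=0\quad(k\in[\eta-1]).
\end{equation}
The rates \eqref{eq:large} and \eqref{eq:lower} are achieved with finite
$\sL$.
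\end{theorem}

The $\kappa_i$ are distinct and nonzero, so the Vandermonde system
\eqref{eq:tau} has a unique solution. The only other property of them that
we need is
\begin{equation}\label{eq:root}
(1+1/\kappa_i)^\eta=n .
\end{equation}

\begin{corollary}\label{cor:div}
If, in Theorem~\ref{thm:mppir}, $\eta$ divides $\Gamma$, then
$\sC_{\textnormal{M-PPIR}}=(1-1/n)/(1-n^{-\Gamma/\eta})$.
\end{corollary}

For $\eta=\Gamma$ this is \eqref{eq:large}. Otherwise \eqref{eq:root} turns
\eqref{eq:lower} into $(n^\rho-n^{\rho-1})/(n^\rho-1)$, which equals
\eqref{eq:upper}. The cancelled factor $\sum_i\tau_i\kappa_i^{\Gamma-\eta}$
is nonzero, since the denominator of \eqref{eq:lower} is the positive number
$T_\Gamma$ in \eqref{eq:T} below.

\subsection{Converse Proof of Theorem~\ref{thm:mppir}}
For any $\eta\in[\Gamma]$, write $\Gamma=\rho\eta+r$ with $0\leq r<\eta$.
Apply Lemma~\ref{lem:step} $\rho$ times with $k-\ell=\eta$, and then, if
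$r>0$, once with $(k,\ell)=(r,0)$. This yields
\[
\sD\geq h(\Gamma)\geq\eta\lambda\sL
\Bigl(1+\frac1n+\dots+\frac1{n^{\rho-1}}\Bigr)+\frac{r\lambda\sL}{n^\rho},
\]
that is, $\sR\leq\overline{\sR}$. If $\eta\geq\Gamma/2$, then $(\rho,r)$ is
$(1,\Gamma-\eta)$ or $(2,0)$, and $\overline{\sR}$ is the right side of
\eqref{eq:large}. \hfill$\square$

\subsection{Achievability of Theorem~\ref{thm:mppir} for $\eta\geq\Gamma/2$}
\label{sec:mds}

This scheme and the next have a common form. Each database has a list of
linear expressions, fixed independently of $\Omega$. Every variable, or
\emph{slot}, in the list belongs to one class, and the query says which
symbol of that class's candidate fills it. We observe one rule:
\begin{equation}\label{eq:rule}
\text{no symbol fills two slots at the same database.}
\end{equation}
The user labels the symbols of each candidate by an independent, secret,
uniform permutation. Under \eqref{eq:rule}, a database then sees a uniformly
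random sequence of distinct positions for each class, independently across
classes, whatever $\Omega$ is. Thus \eqref{eq:rule} implies privacy.

Suppose that $p\geq\Gamma$, and let $\sL=n$. (If $p<\Gamma$, group the
message symbols into elements of a large enough extension field, which does
not change the rate.) Let $\bm G$ be an $\eta\times\Gamma$ Vandermonde matrix
with distinct nodes, so that any $\eta$ of its columns are independent.
\begin{enumerate}
\item Database $j$ has a vector $\bm x_j$ of $\Gamma$ slots, one per class.
Slot $\gamma$ is filled with $X^{(\gamma)}_j$ if $\gamma\in\Omega$, and with
$X^{(\gamma)}_1$ otherwise.
\item Database $1$ returns $\bm x_1$. Each database $j\geq2$ returns
$\bm G\bm x_j$.
\end{enumerate}

\head{Privacy} Rule \eqref{eq:rule} holds, since each class has one slot.

\head{Correctness} The undesired entries of $\bm x_j$ are known from
$\bm x_1$. Hence $\bm G\bm x_j$ determines the $\eta$ desired entries.

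\head{Rate} We get $\sR\geq n\eta/(\Gamma+(n-1)\eta)$, which is
\eqref{eq:large}. \hfill$\square$

\subsection{Achievability of Theorem~\ref{thm:mppir} for $\eta\leq\Gamma/2$}
\label{sec:sums}

Let $a_1,\dots,a_\Gamma$ be nonnegative rationals, not all zero, such that
\begin{equation}\label{eq:rec}
\sum_{l=0}^\eta\binom\eta l a_{k+l}=n\,a_k\qquad(k\in[\Gamma-\eta]),
\end{equation}
and put $T_N=\sum_{k=1}^N\binom Nk a_k$. We achieve the rate
$1-T_{\Gamma-\eta}/T_\Gamma$, and then choose the $a_k$. This rate and
\eqref{eq:rec} are invariant under scaling, so for the construction we may
assume that the $a_k$ are integer multiples of $\eta!$.

A \emph{sum of type} $\cS\subseteq[\Gamma]$ is a sum of slots, one for each
class in $\cS$. All databases have the same list, which consists of
$a_{|\cS|}$ sums of each nonempty type $\cS$. It has $T_\Gamma$ sums, and
$T_{\Gamma-\eta}$ of them avoid $\Omega$. Call a sum \emph{simple} for
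$\gamma\in\Omega$ if $\cS\cap\Omega=\{\gamma\}$. Let $b$ be the number of
sums in the list that are simple for a given desired class, and let $c$ be
the number that involve a given class. By symmetry, neither number depends
on the class chosen.

\begin{lemma}\label{lem:count}
For every set $\Omega$ of $\eta$ classes, the following hold.
\begin{enumerate}
\item[(i)] The sums with $\cS\not\subseteq\Omega$ can be partitioned into
groups of $n$, such that the members of a group share the same set
$\cU=\cS\setminus\Omega$ and exactly one of them, the \emph{leader}, has type
$\cU$.
\item[(ii)] $c\leq nb$.
\end{enumerate}
\end{lemma}
See Appendix~\ref{app:count} for the proof.

For each type $\cS$ that meets $\Omega$, divide the sums of that type equally
among the classes in $\cS\cap\Omega$, and say that a class \emph{owns} its
share. By symmetry, every desired class owns the same number
\[
m=(T_\Gamma-T_{\Gamma-\eta})/\eta>0
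\]
of sums. These include its simple sums, so $b\leq m$. Set $\sL=nm$, and fill
the slots as follows.

\begin{enumerate}
\item \emph{Undesired slots.} For each group, take $n$ unused symbols from
every class in its set $\cU$, and form from them $n$ sums $Y_1,\dots,Y_n$ of
type $\cU$. At database $j$, let the leader be $Y_j$, and let the other
$n-1$ of these be the undesired parts of the other members, one each. An
undesired class uses $c\leq nb\leq\sL$ symbols in all, so it has enough.
\item \emph{Owners' slots.} A desired class $\gamma$ owns $nm=\sL$ sums
across the $n$ databases. Put its $\sL$ symbols in the $\gamma$-slots of
these sums, one each.
\item \emph{Remaining slots.} At each database, a desired class $\gamma$ has
$c-m\leq(n-1)b$ slots left. Fill them with distinct symbols chosen among the
$(n-1)b$ that Step~2 placed in the sums simple for $\gamma$ at the
\emph{other} databases.
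\end{enumerate}

\head{Privacy} Each symbol used in Step~1 occurs once at each database. The
symbols that a database receives in Steps~2 and~3 are also all different. So
\eqref{eq:rule} holds.

\head{Correctness} The leaders of a group at the $n$ databases are
$Y_1,\dots,Y_n$, so the user can remove every undesired part. Each simple sum
then reveals its symbol, and these symbols include all those of Step~3.
Removing them leaves exactly the symbols of Step~2, which make up the desired
candidates.

\head{Rate} The download is $nT_\Gamma$ symbols, so
$\sR\geq\eta\sL/(nT_\Gamma)=1-T_{\Gamma-\eta}/T_\Gamma$.

To obtain \eqref{eq:lower}, take
$a_k=\sum_{i=1}^\eta\tau_i\kappa_i^{\Gamma-\eta-k}$. By the binomial theorem
and \eqref{eq:root}, this sequence satisfies \eqref{eq:rec}. By
\eqref{eq:tau}, its last $\eta$ terms are $0,\dots,0,(n-1)^{\Gamma-\eta}$.
Since \eqref{eq:rec} says that
$(n-1)a_k=\sum_{l\geq1}\binom\eta l a_{k+l}$, downward induction shows that
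every $a_k$ is a nonnegative rational. The binomial theorem also gives
\begin{equation}\label{eq:T}
T_N=\sum_{i=1}^\eta\tau_i\kappa_i^{\Gamma-\eta}
\bigl[(1+1/\kappa_i)^N-1\bigr],
\end{equation}
whence $1-T_{\Gamma-\eta}/T_\Gamma=\underline{\sR}$. This completes the proof
of Theorem~\ref{thm:mppir}. \hfill$\square$

\begin{example}\label{ex:table}
Let $n=2$, $\Gamma=4$, and $\Omega=\{1,2\}$, so that
$(a_1,\dots,a_4)=(2,1,0,1)$. No scaling is needed here: ownership is balanced
if class $1$ takes the sum of type $\{1,2\}$ and class $2$ takes the sum of
type $\{1,2,3,4\}$. Then $b=4$, $m=5$, $c=6$, and $\sL=10$.
Table~\ref{tab:ex} shows the queries, with $x,y,z,w$ denoting the four
permuted candidates. The user obtains $20$ desired symbols from $30$
downloaded ones, and $2/3$ is the capacity by Corollary~\ref{cor:div}.
\end{example}

\begin{table}[ht]
\centering
\caption{Queries for Example~\ref{ex:table}. The underlined symbols are
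placed in Step~3.}
\label{tab:ex}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|}
\hline
Type & Database 1 & Database 2\\ \hline\hline
$\{1\}$, $\{2\}$ & $x_1,\ x_2,\ y_1,\ y_2$ & $x_6,\ x_7,\ y_6,\ y_7$\\
$\{3\}$, $\{4\}$ & $z_1,\ z_3,\ w_1,\ w_3$ & $z_2,\ z_4,\ w_2,\ w_4$\\
$\{1,3\}$, $\{2,3\}$ & $x_3+z_2,\ y_3+z_4$ & $x_8+z_1,\ y_8+z_3$\\
$\{1,4\}$, $\{2,4\}$ & $x_4+w_2,\ y_4+w_4$ & $x_9+w_1,\ y_9+w_3$\\
$\{3,4\}$ & $z_5+w_5$ & $z_6+w_6$\\
$\{1,2\}$ & $x_5+\underline{y_6}$ & $x_{10}+\underline{y_1}$\\
$\{1,2,3,4\}$ & $\underline{x_6}+y_5+z_6+w_6$
 & $\underline{x_1}+y_{10}+z_5+w_5$\\ \hline
\end{tabular}
\end{table}

\begin{remark}
The construction accepts any nonzero nonnegative rational solution of
\eqref{eq:rec}. For $n=2$, $\Gamma=5$, and $\eta=2$, the solution
$(5,2,1,0,1)$ gives $\underline{\sR}=17/28$, while $(12,5,2,1,0)$ gives the
slightly larger rate $82/135$. That the rate of \cite{BU} can be improved for
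some parameters is already known \cite{WHS22,WHS25,HWS}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have reproved the PPIR capacity and the M-PPIR bounds of \cite{OK} from
first principles. Conditioning on whole classes reduces the converse to one
inequality, and the count $c\leq nb$ reduces the general scheme to three
filling steps. With one message per class, the same arguments prove the
M-PIR capacity bounds of \cite{BU}. The exact capacity when $\eta<\Gamma/2$
and $\eta$ does not divide $\Gamma$ is not determined here.

\appendices

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}
Choose a demand $\Omega\supseteq[\ell+1:k]$, and write $Q$ and $A$ for the
tuples of its $n$ queries and answers. The dataset is independent of $Q$, and
$A^\Omega_j$ is a function of $Q^\Omega_j$ and the dataset. Hence the terms
defining $h$ do not change if we condition on $Q$ in place of $Q^\Omega_j$.
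Now
\[
h(k)\overset{(a)}{\geq}\Ent(A\mid Q,\bm Z_k)
\overset{(b)}{=}\MI(A;\bm Z_\ell\mid Q,\bm Z_k)+\Ent(A\mid Q,\bm Z_\ell)
\overset{(c)}{\geq}(k-\ell)\lambda\sL+\frac{h(\ell)}n .
\]
Step $(a)$ is subadditivity, and $(b)$ holds because $\bm Z_k$ is part of
$\bm Z_\ell$. For the first term in $(c)$, fix a value of $Q$. The
$(k-\ell)\lambda$ messages retrieved from classes $\ell+1,\dots,k$ are a
function of $A$, are part of $\bm Z_\ell$, and are independent of $\bm Z_k$.
So the mutual information is at least their entropy $(k-\ell)\lambda\sL$. For
the second term, the joint conditional entropy of the $n$ answers is at least
that of each answer, and hence at least the average $h(\ell)/n$.
\hfill$\square$

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}
(i) Fix a nonempty $\cU\subseteq[\Gamma]\setminus\Omega$ and let $k=|\cU|$.
The number of sums with $\cS\setminus\Omega=\cU$ is
$\sum_{l=0}^\eta\binom\eta l a_{k+l}$, which is $na_k$ by \eqref{eq:rec}.
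Exactly $a_k$ of them have type $\cU$. Give each of these $n-1$ of the
others.

(ii) Fix $\gamma\in\Omega$. Replace $\gamma$ by a class outside $\Omega$ to
get a set $\Omega'$, and form the groups of (i) for $\Omega'$. Since
$\gamma\notin\Omega'$, the $c$ sums involving $\gamma$ make up $c/n$ whole
groups. The leader of each such group involves $\gamma$ and avoids
$\Omega'\supseteq\Omega\setminus\{\gamma\}$, so it is simple for $\gamma$
with respect to $\Omega$. Therefore $c/n\leq b$. \hfill$\square$

\end{document}
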